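# Saturation reshapes power-law anisotropy into the square root of the target spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Internal representations in brains and trained networks have power-law spectra. Nakamuta and Teramae recently derived how the exponent evolves in a linear network with input exponent $\alpha$ and teacher exponent $\beta$, and suggested that nonlinear networks behave similarly. We determine the spectrum of a wide two-layer network with a saturating activation, such as tanh, when both layers are trained on high-dimensional inputs of sufficiently small variance. There is a sharp transition at $\beta=1$. For $\beta>1$, the linear theory remains accurate for every mode at every time. For $\beta\le1$ it eventually fails, however weak the saturation. The component inherited from the input is erased, and a growing range of leading eigenvalues becomes proportional to the square root of the target spectrum, with exponent $(\alpha+\beta)/2$. We obtain the late-time spectrum in closed form, with a relative error that vanishes uniformly over all modes. No noise, normalization or weight decay is involved, and the loss remains asymptotically that of a frozen linear kernel.

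## 1 Introduction

The eigenvalues of a representation kernel measure how a network distributes variance over directions. In mouse visual cortex they decay approximately as a power law, and this decay survives whitening of the stimuli (Stringer et al., 2019). A later analysis favors a broken power law, with a shallow head and a steeper tail (Pospisil & Pillow, 2025). A theory of such spectra should therefore say when learning preserves the structure of the input and what replaces that structure when it does not.

Nakamuta & Teramae (2026) answered this question for a wide two-layer linear network. They found four local exponents: $\alpha$, $3\alpha+\beta$, $\alpha+\beta$ and $\alpha+\beta/2$. In their solution the modes evolve independently, the initial component is never removed, and the spectrum is never flatter than that of the input. Simulations with ReLU agreed with the solution, which suggested that it describes nonlinear networks more generally.

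We show that saturating networks behave differently. All modes share the limited dynamic range of each neuron, so learning a new mode slightly compresses the modes already present. If the task keeps supplying new modes, the accumulated compression diverges and determines the leading spectrum.

### 1.1 Our contributions

1. **The late-time spectrum in closed form.** For $\beta\le1$, we derive every eigenvalue up to a factor $1+o(1)$, uniformly over infinitely many coupled modes (Theorem 3).
2. **A square-root law.** The leading eigenvalues have exponent $(\alpha+\beta)/2$. Their ratios depend only on the target covariance, and not on the initialization scales, the learning regime or the choice of sigmoid (Corollary 4).
3. **The range of validity of the linear theory.** It holds at all times when $\beta>1$, and ahead of a moving front when $\beta\le1$ (Theorem 2).

The theorems assume that the input variance is below a positive threshold. In Theorem 3, the formulas for the spectrum and for the accumulated compression need this assumption only to ensure that the readout norm never decreases. They hold at every input scale at which that monotonicity holds.

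### 1.2 Related Works

**Power-law spectra of internal representations.** Polynomial kernels and polynomial random features preserve the input exponent up to logarithms (Wortsman & Loureiro, 2025; Paquette et al., 2026). Those features are not trained. The distinction between teachers of finite and infinite norm governs the loss exponents of linear models with scalar output (Bordelon et al., 2025; Watanabe et al., 2026). Here it governs the representation, while the loss exponent is unchanged.

**Learning dynamics of nonlinear networks.** Hajjar & Chizat (2022) showed that wide ReLU networks trained on odd targets follow linear dynamics. Nguyen (2021) used rotational invariance to analyze high-dimensional weight-tied autoencoders, and observed that bounded activations couple the principal subspaces. Our preliminary reduction, Proposition 1, adapts that idea. Our contribution is the long-time analysis of the resulting infinite system.

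**Balance between layers.** Linear networks conserve the imbalance between their layers (Saxe et al., 2014). Rawal & DeWeese (2026) give an identity for its failure under general activations. Gradient noise also breaks this conservation and can select root-type laws for the weights (Arditi et al., 2026), whereas our dynamics are deterministic. Alleman et al. (2024) observed that tanh networks adopt the geometry of the targets, while ReLU networks retain more of the geometry of the inputs. We prove a quantitative version of this contrast for power-law tasks.

## 2 Setting

We use the teacher–student model of Nakamuta & Teramae (2026), with each mode spanning $n$ directions. The input is $x=(x_1,\dots,x_D)$ with independent blocks $x_k\sim\mathcal N(0,\lambda_kI_n/n)$. The target has blocks $y_k=\theta_kx_k$, where $\theta_k>0$ and

$$
\lambda_k=\lambda_0k^{-\alpha},\qquad \theta_k^2=\theta_0^2k^{-\beta},\qquad \nu_k:=\lambda_k\theta_k^2 .
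$$

Thus $\nu_k$ is the target variance in mode $k$. In a linear network the multiplicity $n$ has no effect on the dynamics.

The student is the infinitely wide network $f(x)=\mathbb E_{w,a}[a\,\phi(w\cdot x)]$, with $w,a\in\mathbb R^{nD}$. The entries of $w$ and $a$ start as independent centered Gaussians with variances $\sigma_w^2\ge0$ and $\sigma_a^2>0$. Put $S_0=\sigma_w^2+\sigma_a^2$. Both layers follow the mean-field gradient flow of $L=\frac12\mathbb E_x|y-f|^2$:

$$
\dot a=n\,\mathbb E_x[(y-f)\,\phi(w\cdot x)],\qquad
\dot w=n\,\mathbb E_x[a\cdot(y-f)\,\phi'(w\cdot x)\,x]. \tag{1}
$$

An output factor $1/\gamma_0$ can be absorbed into $\theta_0$ and the unit of time. Both the lazy and the feature-learning regimes are therefore included.

We assume that $\alpha,\beta>0$ and $\alpha+\beta>1$. If $\sigma_w>0$, we also assume $\alpha>1$. These conditions keep the target variance and the initial preactivation variance finite as $D\to\infty$.

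The activation is a **sigmoid**. By this we mean that $\phi$ is odd, smooth and bounded, has five bounded derivatives, and satisfies

$$
\phi'>0,\qquad \phi'(0)=1,\qquad \phi''<0\text{ on }(0,\infty),\qquad m:=-\phi'''(0)>0 .
$$

Examples are tanh, arctan and a rescaled erf. For a standard Gaussian $g$, define the **gain** $\kappa(q)=\mathbb E\,\phi'(\sqrt q\,g)$. Gaussian integration by parts gives

$$
\kappa(0)=1,\quad \kappa'(0)=-\frac m2,\quad \kappa'<0,\quad \kappa+2q\kappa'=\mathbb E[g^2\phi'(\sqrt q\,g)]>0 . \tag{2}
$$

In particular, $\sqrt q\,\kappa(q)$ increases, so $\kappa(q)\ge c(1+q)^{-1/2}$.

After the infinite-width limit, we take $n\to\infty$, then $D\to\infty$, and then study large $t$. Constants $c,C>0$ never depend on $k$ or $t$. We write $A\sim B$ for $A/B\to1$, and $A\asymp B$ for $c\le A/B\le C$.

## 3 Results

### 3.1 Saturation couples all modes through a single damping rate

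Let $\xi_k,\eta_k,\zeta_k$ start from $0,\sigma_w^2,\sigma_a^2$ and solve

$$
\begin{aligned}
\dot\xi_k&=\lambda_k\big[Kr_k(\eta_k+\zeta_k)-\Gamma\xi_k\big],\\
\dot\eta_k&=2\lambda_k\big[Kr_k\xi_k-\Gamma\eta_k\big],\\
\dot\zeta_k&=2\lambda_kKr_k\xi_k,
\end{aligned} \tag{3}
$$

where

$$
Q=\sum_k\lambda_k\eta_k,\quad K=\kappa(Q),\quad r_k=\theta_k-K\xi_k,\quad P=\sum_k\lambda_kr_k\xi_k,\quad \Gamma=-2\kappa'(Q)P .
$$

Define

$$
\rho_k(t)=\lambda_k\eta_k(t),\qquad T(t)=\int_0^t\Gamma(t')\,dt' .
$$

**Proposition 1.** *Fix $D$ and let $n\to\infty$.*

1. *Under (1), the random triple $(w_k\cdot a_k,|w_k|^2,|a_k|^2)/n$ converges in $L^1$ to $(\xi_k,\eta_k,\zeta_k)$, uniformly on bounded time intervals. The loss converges to $\frac12\sum_k\lambda_kr_k^2$.*
2. *The preactivation kernel has eigenvalues $(\rho_k+o(1))/n$, each with multiplicity $n$.*
3. *For every noninteger $j\in(0,D)$, the eigenvalue of rank $\lceil jn\rceil$ of the postactivation kernel, multiplied by $n$, converges to $K^2$ times the $\lceil j\rceil$-th largest $\rho_k$.*

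*As $D\to\infty$, the solutions of (3) converge to the solution with $D=\infty$ on every compact interval on which the latter exists.*

The proof is in Appendix A. From now on $D=\infty$. Up to a common factor, $\rho_k$ describes the representation both before and after the activation.

Setting $K=1$ and $\Gamma=0$ in (3) gives the linear dynamics solved by Nakamuta & Teramae (2026). We denote their spectrum by $\rho_k^{\mathrm{lin}}(t)$.

Their ReLU experiment is a special case. Whenever $\phi(h)-\phi(-h)=h$, as for ReLU, GELU and SiLU, the even part of $\phi$ drops out of (1) by symmetry. The linear solution with gain $1/2$ then solves (1) exactly, as Hajjar & Chizat (2022) observed for ReLU.

For a sigmoid, $\Gamma$ damps mode $k$ of the first layer at rate $\lambda_k\Gamma$. Since $\sum_k\dot\zeta_k=2KP$, the damping is nonnegative exactly when the readout norm is nondecreasing.

### 3.2 The linear theory holds until damping accumulates

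**Theorem 2.** *There is $\lambda_*>0$, depending on $\phi,\alpha,\beta,\theta_0,\sigma_w,\sigma_a$, with the following property. For $\lambda_0\le\lambda_*$, the solution of (3) exists for all times and satisfies $\Gamma\ge0$. Moreover,*

$$
\rho_k(t)=\rho_k^{\mathrm{lin}}(t)\big[1+O(\lambda_0+\lambda_kT(t))\big]\qquad\text{whenever }\lambda_kT(t)\le c . \tag{4}
$$

*If $\beta>1$, then $T\le C$, and $\rho_k(t)=\rho_k^{\mathrm{lin}}(t)[1+O(\lambda_0)]$ for every $k$ and $t$. All constants are independent of $\lambda_0$.*

The main difficulty is the sign of $\Gamma$. Damping lowers $Q$ and raises the gain, which makes previously learned modes overshoot their targets. These modes contribute negatively to $\Gamma$, while the positive contribution of the modes being learned tends to zero. Appendix D shows that the positive contribution nevertheless dominates at all times.

### 3.3 Teachers of infinite norm produce a square-root spectrum

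The teacher has infinite norm, $\sum_k\theta_k^2=\infty$, exactly when $\beta\le1$.

**Theorem 3.** *Let $\beta\le1$ and $\lambda_0\le\lambda_*$. As $t\to\infty$, uniformly over all $k\ge1$,*

$$
\boxed{\;\rho_k(t)\sim\lambda_k\,\frac{\sigma_w^2\sigma_a^2\,e^{-2\lambda_kT(t)}+\theta_k^2\big(1-e^{-S_0\lambda_kt}\big)^2}{\sqrt{\sigma_a^4+4\nu_kT(t)}}\;} \tag{5}
$$

*and $K\to1$. The accumulated damping diverges:*

$$
T(t)\sim\frac{m\theta_0^2}{2S_0}\times
\begin{cases}
c_{\alpha,\beta}\,(S_0\lambda_0t)^{(1-\beta)/\alpha},&\beta<1,\\[2pt]
\alpha^{-1}\log t,&\beta=1,
\end{cases} \tag{6}
$$

*where $c_{\alpha,\beta}=\int_0^\infty x^{-\beta}(1-e^{-x^{-\alpha}})^2dx$. The loss satisfies*

$$
L(t)\sim\frac12\sum_k\nu_ke^{-2S_0\lambda_kt}. \tag{7}
$$

*Statements (5) and (6) also hold for every larger $\lambda_0$ for which $\Gamma$ stays nonnegative.*

The first term in the numerator of (5) is the component inherited from the input, which is now erased. The second is the learned component. The denominator is the readout variance, which keeps growing after the mode has been fitted.

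The square root has a simple origin. In a fitted mode, $\eta_k\zeta_k\approx\theta_k^2$. Damping transfers weight between the layers according to $d(\zeta_k-\eta_k)=2\lambda_k\eta_k\,dT$. Hence $\zeta_k^2\approx4\nu_kT$ and $\rho_k\approx\nu_k/\zeta_k$. Appendix C gives the proof.

Formula (5) has three boundaries:

$$
k_{\mathrm{root}}=T^{1/(\alpha+\beta)}\ \ll\ k_{\mathrm{erase}}=T^{1/\alpha}\ \ll\ k_{\mathrm{learn}}=t^{1/\alpha}.
$$

Here $A\ll B$ means $A/B\to0$. Erasure can reorder the modes, so we write $\rho_{(j)}$ for the $j$-th largest $\rho_k$.

**Corollary 4.** *Under the assumptions of Theorem 3, as $t\to\infty$,*

$$
\rho_{(j)}(t)\sim\sqrt{\frac{\nu_j}{4T(t)}}\ \propto\ j^{-(\alpha+\beta)/2}\qquad\text{for }1\le j\ll k_{\mathrm{root}} . \tag{8}
$$

*The remaining ranks behave as follows.*

| Initialization | Ranks | Eigenvalue | Exponent |
|---|---|---|---|
| $\sigma_w=0$ | $k_{\mathrm{root}}\ll j\ll k_{\mathrm{learn}}$ | $\rho_{(j)}\sim\nu_j/\sigma_a^2$ | $\alpha+\beta$ |
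| $\sigma_w=0$ | $j\gg k_{\mathrm{learn}}$ | $\rho_{(j)}\sim\sigma_a^2t^2\lambda_j^2\nu_j$ | $3\alpha+\beta$ |
| $\sigma_w>0$ | $k_{\mathrm{root}}\ll j\ll k_{\mathrm{erase}}$ | $\rho_{(j)}\asymp1/T$ | $0$ |
| $\sigma_w>0$ | $j\gg k_{\mathrm{erase}}$ | $\rho_{(j)}\sim\sigma_w^2\lambda_j$ | $\alpha$ |

These results differ from the linear theory in three ways.

- **The leading exponent forgets the input.** Partially whitening the inputs while keeping the same targets changes $\alpha$ and $\beta$, but not $\nu_j$. Within the stated assumptions, it leaves the shape of (8) unchanged.
- **Learning can flatten the spectrum.** If $\alpha>\beta$, the exponent in (8) is smaller than the input exponent. For $\sigma_w=0$, the learned modes form a broken power law whose two slopes have ratio exactly $1:2$.
- **Laziness is temporary.** The theorem allows every $\theta_0>0$, including values for which the linear representation hardly moves. Yet (7) is the loss of a frozen linear kernel, so the leading-order learning curve does not reveal the reorganization.

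## 4 Conclusion

For sigmoidal networks with sufficiently small input variance, the linear theory of representation spectra is uniformly accurate exactly when the teacher has finite norm. Otherwise, saturation eventually replaces the leading spectrum by the square root of the target spectrum. The preactivation variance tends to zero in this process. The trained network thus becomes nearly linear, while its representation differs from the one a linear network learns.

Our analysis assumes aligned input and teacher structures, infinite width and data, and modes of large multiplicity. We have not proved that $\Gamma\ge0$ for large input variance, and we do not exchange the limits $n\to\infty$ and $t\to\infty$. The resemblance to broken power laws in cortex is qualitative.

## References

- Alleman, Lindsey & Fusi (2024). Task structure and nonlinearity jointly determine learned representational geometry. ICLR; arXiv:2401.13558.
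- Arditi, Xie, Bau & Ziyin (2026). Learning the identity: a case study of how SGD selects among functional decompositions. arXiv:2610.00615.
- Bordelon, Atanasov & Pehlevan (2025). How feature learning can improve neural scaling laws. ICLR.
- Hajjar & Chizat (2022). On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771.
- Nakamuta & Teramae (2026). Learning reshapes power-law anisotropy in internal representations. arXiv:2608.15239.
- Nguyen (2021). Analysis of feature learning in weight-tied autoencoders via the mean field lens. arXiv:2102.08373.
- Paquette, Xiao & Zhu (2026). Power-law spectrum of the random feature model. arXiv:2603.14578.
- Pospisil & Pillow (2025). Revisiting the high-dimensional geometry of population responses in the visual cortex. PNAS.
- Rawal & DeWeese (2026). A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
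- Saxe, McClelland & Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Stringer, Pachitariu, Steinmetz, Carandini & Harris (2019). High-dimensional geometry of population responses in visual cortex. Nature.
- Watanabe, Karakida & Teramae (2026). Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.
- Wortsman & Loureiro (2025). Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780.

# Appendix

We omit the index $k$ when discussing a single mode, and write $s=\eta+\zeta$.

## A Derivation of the mode equations

This appendix proves Proposition 1.

**Well-posedness and symmetry.** Fix $n\ge5$. The loss decreases and $\phi$ is bounded, so $|a(t)-a(0)|\le Ct$. Let $d(t)$ be the $L^2$ distance between two solutions of (1). Separating the neurons with $|a(0)|>M$ gives, on bounded time intervals,

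$$
\dot d\le CMd+Ce^{-cM^2}\qquad\text{for every }M\ge1 .
$$

Gronwall's inequality and $M\to\infty$ give uniqueness. The same estimate shows that the Picard solutions with truncated $a(0)$ converge, which gives existence.

By uniqueness, the law of $(w,a)$ stays invariant under $O(n)^D$, where the $k$-th factor rotates $w_k$ and $a_k$ together.

**Averaging over rotations.** For one neuron, put

$$
(\tilde\xi_k,\tilde\eta_k,\tilde\zeta_k)=(w_k\cdot a_k,|w_k|^2,|a_k|^2)/n ,
$$

and let $X$ collect these $3D$ numbers. Put $\chi_k=|x_k|^2$ and $q_k=\tilde\eta_k\chi_k$.

Under a random rotation, $w_k\cdot x_k=\sqrt{q_k}\,U_k$. The $U_k$ are independent, with unit variance and density proportional to $(1-u^2/n)_+^{(n-3)/2}$. Integration by parts gives $\mathbb E[U_kh(U_k)]=\mathbb E\,h'(U_k^*)$, where $U_k^*$ has density proportional to $(1-u^2/n)_+^{(n-1)/2}$. Given $w_k$, the average of $a_k$ is its projection onto $w_k$. Hence the rotational average of $a_k\phi(w\cdot x)$ is

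$$
\tilde\xi_k\,\kappa_{k,n}(q)\,x_k,\qquad
\kappa_{k,n}(q):=\mathbb E\,\phi'\Big(\sqrt{q_k}\,U_k^*+\sum_{l\ne k}\sqrt{q_l}\,U_l\Big).
$$

For a symmetric variable $U$ and a scalar $q\geq 0$,

$$
\frac{d}{dq}\mathbb E\,h(\sqrt q\,U)=\frac12\,\mathbb E\Big[U^2\int_0^1h''(\tau\sqrt q\,U)\,d\tau\Big].
$$

Applying this identity twice bounds $\kappa_{k,n}$ and its first two derivatives uniformly in $n$. The variables $U_l$ and $U_l^*$ converge to standard Gaussians, with bounded moments. Thus $\kappa_{k,n}(q)\to\kappa(\sum_lq_l)$ locally uniformly, together with first derivatives.

Also, $|q_l\,\partial_l\kappa_{k,n}|\le\|\phi'\|_\infty$. To see this, integrate by parts in the $l$-th variable and use that its symmetric unimodal density $\pi$ satisfies $\int|(u\pi)'|\le2$.

**Equations for one neuron.** The residual is $y_k-f_k=\tilde r_k(\chi)x_k$, where $\tilde r_k=\theta_k-\mathbb E_{w,a}[\tilde\xi_k\kappa_{k,n}(q)]$. Each neuron follows the gradient of $n\mathbb E_x[a\cdot(y-f)\phi(w\cdot x)]$, with $f$ held fixed. This potential is rotation invariant, so it equals its rotational average

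$$
n\sum_l\tilde\xi_l\,\mathbb E_\chi[\chi_l\tilde r_l\kappa_{l,n}].
$$

Consequently $\dot w_k=A_ka_k-B_kw_k$ and $\dot a_k=A_kw_k$, where

$$
A_k=\mathbb E_\chi[\chi_k\tilde r_k\kappa_{k,n}],\qquad
B_k=-2\sum_l\tilde\xi_l\,\mathbb E_\chi[\chi_k\chi_l\tilde r_l\,\partial_k\kappa_{l,n}].
$$

Since $\sum_k\mathbb E_\chi[\chi_k\tilde r_k^2]\le2L(0)$, we have $|A_k|\le C$ and $|B_k|\tilde\eta_k\le C|X|$. Gronwall's inequality for $\sum_k(\tilde\eta_k+\tilde\zeta_k)$ gives $|X(t)|\le Ce^{Ct}|X(0)|$, uniformly in $n$.

**The limit $n\to\infty$.** System (3) is the equation for $X$ with $A_k=\lambda_kKr_k$ and $B_k=\lambda_k\Gamma$. Its solution $\bar X$ obeys the same growth bound. Put $d(t)=\mathbb E|X-\bar X|$.

We have $\chi_k\to\lambda_k$ and $X(0)\to\bar X(0)$ in every $L^p$. On the event $|X(0)-\bar X(0)|\le1$, the preceding bounds give

$$
|\dot X-\dot{\bar X}|\le C\big(|X-\bar X|+d\big)+o(1)
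$$

on bounded time intervals. By the growth bound, the complementary event contributes $o(1)$ to $d$. Hence $d(t)\le o(1)+C\int_0^td$, and so $d\to0$. The formula for $\tilde r_k$ gives convergence of the loss.

**Spectra.** The preactivation kernel is $\sum_k\mathbb E[\tilde\eta_k]\,x_k\cdot x_k'$. This proves part 2.

For part 3, rescale each $w_k$ to have squared norm $n\eta_k$, and call the result $\hat w$. Write

$$
\phi(w\cdot x)=K\hat w\cdot x+\big[\phi(\hat w\cdot x)-K\hat w\cdot x\big]+\big[\phi(w\cdot x)-\phi(\hat w\cdot x)\big].
$$

Regard each term as an integral operator from $L^2$ of the neurons to $L^2$ of the inputs. The case $Q=0$ involves only the last term, so suppose $Q>0$.

- The first term has singular values $K\sqrt{\rho_k/n}$, each with multiplicity $n$.
- The second has only Hermite components of degree at least three in $x$. Its inner product for two independent neurons is therefore at most $C|\sum_k\lambda_k\hat w_k\cdot\hat w_k'/n|^3$ in absolute value. This bound has $L^2$ norm $O(n^{-3/2})$, so the operator has norm $O(n^{-3/4})$.
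- The third has Hilbert–Schmidt norm $o(1)$. For each fixed $\delta>0$, its singular value of rank $\lceil\delta n\rceil$ is thus $o(n^{-1/2})$.

Weyl's singular-value inequalities prove part 3.

**The limit $D\to\infty$.** In the variables $\big(\xi_k/\theta_k,\ \eta_k/(\sigma_w^2+\theta_k^2),\ \zeta_k\big)$, system (3) is locally Lipschitz on $\ell^\infty$, because $\sum_k\lambda_k(\sigma_w^2+\theta_k^2)<\infty$. Truncating the sums $Q$ and $P$ at $D$ changes the vector field by $o(1)$ on bounded sets. Continuous dependence on the vector field completes the proof. ∎

## B Saturation renormalizes the initialization scales

System (3) describes the Gram matrix of two vectors, so $\eta,\zeta\ge0$ and $\xi^2\le\eta\zeta$. The quantities $b=\zeta-\eta$ and $\Delta=\eta\zeta-\xi^2$, which a linear network conserves, satisfy

$$
\dot b=2\lambda\Gamma\eta,\qquad \dot\Delta=-2\lambda\Gamma\Delta .
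$$

Work on an interval $[0,t_*]$ on which $\Gamma\ge0$. Then $S:=\sqrt{b^2+4\Delta}$ is positive: either $\Delta>0$, or $\sigma_w=0$ and $b\ge\sigma_a^2$. Define

$$
z=\frac{S+b}{2},\qquad v=\frac{S-b}{2},\qquad u=\frac{\sqrt{S^2+4\xi^2}-S}{2}.
$$

Since $s^2=S^2+4\xi^2$, we have

$$
\eta=v+u,\qquad \zeta=z+u,\qquad u(S+u)=\xi^2 .
$$

These are the relations of the linear theory, with $v$ and $z$ in place of $\sigma_w^2$ and $\sigma_a^2$. Using $vz=\Delta$ and $\dot z=(z\dot b+\dot\Delta)/S$, we obtain

$$
vz=\sigma_w^2\sigma_a^2e^{-2\lambda T},\qquad
\dot z=\frac{2\lambda\Gamma zu}{S},\qquad
\frac{d}{dt}z^2=4\lambda\Gamma\xi^2\,\frac{z^2}{S(S+u)}. \tag{9}
$$

**Lemma 5.** *With constants independent of $t_*$,*

$$
0\le\xi\le C\theta,\qquad v\le\sigma_w^2e^{-2\lambda T},\qquad u\le\frac{\xi^2}{z},\qquad \sigma_a^4\le z^2\le\sigma_a^4+C\lambda\theta^2T .
$$

*Moreover, $Q,\Gamma\le C$, $c\le K\le1$, and $c\le z^2/(S(S+u))\le1$. For $\lambda_0\le1$, the constants are independent of $\lambda_0$, and $Q$, $\Gamma$ and $1-K$ are at most $C\lambda_0$.*

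*Proof.* By (9), $z$ is nondecreasing, so $z\ge\sigma_a^2$. This gives the bound on $v$. The identity $u(S+u)=\xi^2$ gives $u\le\min(|\xi|,\xi^2/z)$.

Let $\bar Q=\max_{[0,t_*]}Q$. By (3), $\dot\xi>0$ at $\xi=0$, and $\dot\xi<0$ whenever $\xi>\theta/K$. Hence

$$
0\le\xi\le\theta/\kappa(\bar Q)\le C\theta\sqrt{1+\bar Q}.
$$

It follows that

$$
\bar Q\le\sum_k\lambda_k\Big[\sigma_w^2+C\min\big(\theta_k\sqrt{1+\bar Q},\ \theta_k^2(1+\bar Q)\big)\Big].
$$

By dominated convergence, the right side is $o(\bar Q)$ as $\bar Q\to\infty$. Thus $\bar Q\le C$. Substituting this bound back gives $\bar Q\le C\lambda_0$ when $\lambda_0\le1$. The other claims follow from (9), the definition of $\Gamma$, and the boundedness of $v$ and $u$. ∎

In particular, the solution cannot blow up while $\Gamma\ge0$. Also, $T\le Ct$. Therefore $s\le C$ on $[0,t]$ for every mode with $\lambda t\le1$.

## C Derivation of the late-time spectrum

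Assume $\beta\le1$ and $\Gamma\ge0$ at all times. We prove (5) and (6) for arbitrary $\lambda_0$.

### C.1 The damping vanishes but its integral diverges

Put $Y=\sum_k(\eta_k-\sigma_w^2)$ and $Z=\sum_k(\zeta_k-\sigma_a^2)$. Lemma 5 permits termwise differentiation, which gives

$$
\dot T=-2\kappa'(Q)P,\qquad \dot Z=2\kappa(Q)P,\qquad \dot Y=2\big(\kappa(Q)+2Q\kappa'(Q)\big)P .
$$

By (2) and the bound on $Q$, we have $T\asymp Y\asymp Z$.

If $\lambda t\le1$, then $s\le C$ and hence $\xi\le C\theta\lambda t$. Since $v\le\sigma_w^2$,

$$
T\le C\sum_ku_k\le C\sum_k\theta_k^2\min(1,\lambda_kt)^2=o(t), \tag{10}
$$

where the last step uses dominated convergence and $\sum_k\nu_k<\infty$.

Differentiating $L=\frac12\sum_k\lambda_kr_k^2$ gives

$$
-\dot L=\sum_k\lambda_k^2\big(K^2r_k^2s_k-2Kr_k\Gamma\xi_k+\Gamma^2\eta_k\big).
$$

Every summand is nonnegative because $\xi^2\le\eta\zeta$. Hence $c\lambda_k^2r_k^2\le-\dot L+C\Gamma$ for each $k$. By (10), the time average of each $r_k^2$ tends to zero. By dominated convergence, so does the time average of $L$. Since $L$ is nonincreasing, $L\to0$. Therefore $r_k\to0$ and $\Gamma\le C\sqrt L\to0$.

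For each $k$, eventually $\xi_k\ge\theta_k/2$. If $T$ were bounded, all $z_k$ would be uniformly bounded, and eventually $u_k\ge c\theta_k^2$. Then $Z\ge\sum_ku_k\to\infty$, contradicting $Z\asymp T$. Thus $T\to\infty$.

By (9), it follows that $z_k\to\infty$ and $\eta_k\to0$ for each $k$. Dominated convergence gives

$$
Q\to0,\qquad K\to1 .
$$

### C.2 The fitted coefficients

We claim that, uniformly in $k$,

$$
\xi_k(t)\sim\theta_k\big(1-e^{-S_0\lambda_kt}\big). \tag{11}
$$

Write $\dot\xi=\lambda\omega(\theta J-\xi)$, where $\omega=K^2s+\Gamma\ge c$ and $J=Ks/\omega$. The function $J$ is bounded and tends to $1$, uniformly in $k$. With $\Omega(t)=\lambda\int_0^t\omega$,

$$
\frac{\xi(t)}{\theta}=\int_0^tJ(t')\,e^{\Omega(t')-\Omega(t)}\,d\Omega(t').
$$

The weight multiplying $J$ has total mass $1-e^{-\Omega(t)}$. By convexity, the fraction of this mass in a fixed interval $[0,t_0]$ is

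$$
\frac{e^{\Omega(t_0)}-1}{e^{\Omega(t)}-1}\le\frac{\Omega(t_0)}{\Omega(t)}\le\frac{C(t_0)}{t}.
$$

Hence $\xi\sim\theta(1-e^{-\Omega})$ uniformly in $k$.

It now suffices to check (11) along sequences $(k,t)$ with $t\to\infty$ on which $\lambda_kt$ either diverges or stays bounded.

In the first case, both $e^{-\Omega}$ and $e^{-S_0\lambda_kt}$ tend to zero. In the second, $\theta_k\to0$, and $\lambda_kT\to0$ by (10). Lemma 5 and (9) then give $s\to S_0$ uniformly on $[0,t]$, so $\Omega\sim S_0\lambda_kt$. This proves (11).

### C.3 The readout variances

We claim that, uniformly in $k$,

$$
\zeta_k(t)\sim\sqrt{\sigma_a^4+4\nu_kT(t)}. \tag{12}
$$

Again we argue along sequences with $t\to\infty$. If $\lambda_kT$ stays bounded, then $k\to\infty$ and $\theta_k\to0$. Both sides of (12) tend to $\sigma_a^2$.

Suppose instead that $\lambda_kT\to\infty$. For fixed $\delta\in(0,1)$, let

$$
W_\delta=\{t'\le t:\ T(t')\ge\delta T(t)\}.
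$$

Since $T(t')\le Ct'$, both $t'$ and $\lambda_kt'$ diverge uniformly on $W_\delta$. Hence $\xi/\theta\to1$ and $v\to0$ uniformly there.

Apply this on $W_{\delta/2}$ and integrate the last equation of (9). We obtain $z^2\ge c\delta\nu_kT(t)$ on $W_\delta$. Therefore, on $W_\delta$,

$$
\frac uz\le\frac{\xi^2}{z^2}\le\frac{C}{\delta\lambda_kT(t)}\to0,\qquad\text{and so}\qquad\frac{z^2}{S(S+u)}\to1 .
$$

Integrating (9) over all of $[0,t]$ now gives

$$
z(t)^2=\sigma_a^4+4\nu_kT(t)\big[1+o(1)+O(\delta)\big].
$$

Letting $\delta\to0$ and using $\zeta=z+u\sim z$ proves (12).

Finally, $\eta=(\Delta+\xi^2)/\zeta$ and $\Delta=\sigma_w^2\sigma_a^2e^{-2\lambda T}$. Together with (11) and (12), this proves (5).

### C.4 The accumulated damping

Since $\dot T=-(\kappa'/\kappa)(Q)\dot Z$, with $Q\to0$ and $Z$ increasing to infinity, we have $T\sim mZ/2$. Write

$$
Z=\sum_ku_k+\sum_k(z_k-\sigma_a^2).
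$$

By (9), the derivative of the second sum is at most $2\Gamma Q$. That sum is therefore $o(T)$.

Fix $\delta>0$. Over the modes with $\lambda_kT>\delta$, the sum of $\theta_k^2$ is $O_\delta(T^{(1-\beta)/\alpha}+\log T)$. This is $o(T)$ because $\alpha+\beta>1$. For all other modes, $S+u=S_0[1+O(\delta)+o(1)]$.

Using $u=\xi^2/(S+u)$ and (11), and then letting $\delta\to0$, we find

$$
T\sim\frac{m}{2S_0}\sum_k\theta_k^2\big(1-e^{-S_0\lambda_kt}\big)^2 .
$$

The summand decreases in $k$, so comparison with an integral gives (6). ∎

## D Proof that the damping stays nonnegative

Here $\beta>0$ is arbitrary. Put $\varepsilon=\lambda_0\le1$. In this appendix only, we replace $t$ by $\varepsilon t$ and $T$ by $\varepsilon T$, and write $\lambda_k=k^{-\alpha}$. Equations (3) and (9) keep their form, with

$$
Q=\varepsilon\sum_k\lambda_k\eta_k,\qquad \Gamma=-2\varepsilon\kappa'(Q)P,\qquad P=\sum_k\lambda_kr_k\xi_k .
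$$

All constants are independent of $\varepsilon$. Define

$$
p=\frac{\alpha+\beta-1}{\alpha},\qquad \ell(t)=(1+t)^{-p},\qquad I(t)=1+\int_0^t\ell,\qquad R(t)=\sum_k\lambda_k\theta_k|r_k| .
$$

**Lemma 6.** *For sufficiently small $\varepsilon$, the solution is global and satisfies $P\ge0$ and $R\le C\ell$. In particular, $0\le\Gamma\le C\varepsilon\ell$.*

We use the elementary estimates

$$
\sum_k\lambda_k\theta_k^2e^{-c\lambda_kh}\le C(1+h)^{-p},\qquad
\sum_k\lambda_k^2\theta_k^2e^{-c\lambda_kh}\le C(1+h)^{-p-1}. \tag{13}
$$

Both follow by grouping the modes into dyadic blocks.

### D.1 The positive contribution

Suppose that $P\ge0$ on $[0,t_*]$. Lemma 5 gives $\Gamma\asymp\varepsilon P$, $\Gamma\le C\varepsilon$ and $|K-1|\le C\varepsilon$. Put $H=1/K$ and

$$
E(t',t)=\exp\Big(-\lambda\int_{t'}^tK^2s\Big)\le e^{-c\lambda(t-t')} .
$$

Apply variation of constants to $\dot\xi=\lambda K^2s(\theta H-\xi)-\lambda\Gamma\xi$. This gives $r=\theta E(0,t)+\hat r$, where

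$$
\hat r(t)=K(t)\,\theta\int_0^t\big[H(t)-H(t')\big]\partial_{t'}E(t',t)\,dt'+K(t)\int_0^tE(t',t)\,\lambda\Gamma(t')\xi(t')\,dt' . \tag{14}
$$

In particular, $|\hat r|\le C\varepsilon\theta$.

For $0<t\le1$, we have $E(0,t)\ge c$ in every mode. For small $\varepsilon$, all $r_k$ and $\xi_k$ are then positive, so $P>0$. Since $P(0)=0$ and $\dot P(0)>0$, continuity gives $P\ge0$ on all of $[0,1]$.

For $1\le t\le t_*$, consider the modes with $t^{1/\alpha}\le k\le2t^{1/\alpha}$. They satisfy $s\le C$ on $[0,t]$, so $c\le E(0,t)\le1-c$. For small $\varepsilon$ they also satisfy $\xi\ge\theta-r\ge c\theta$. Summing over these modes gives

$$
\sum_k\lambda_k\theta_kE_k(0,t)\xi_k\ge2c_0\ell(t)
$$

for a constant $c_0>0$. With $\hat R=\sum_k\lambda_k\theta_k|\hat r_k|$, we conclude that

$$
P\ge2c_0\ell-C\hat R\quad(1\le t\le t_*),\qquad R\le C\ell+\hat R\quad(0\le t\le t_*). \tag{15}
$$

### D.2 The continuation hypothesis

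Assume that $t_*\ge1$ and

$$
P\ge0\text{ on }[0,t_*],\qquad P\ge c_0\ell\text{ on }[1,t_*]. \tag{16}
$$

This holds for $t_*=1$ when $\varepsilon$ is small, because $\hat R\le C\varepsilon$. We will improve its second inequality.

Let $A=\max_{[0,t_*]}R/\ell$, so that $A\ge R(0)\ge c$. By (16), $1+T\ge c\varepsilon I$. Hence

$$
\Gamma\le C\varepsilon A\ell,\qquad \frac{\Gamma}{1+T}\le\frac{CA\ell}{I}. \tag{17}
$$

Whenever $\lambda T\ge1$, we have $\lambda t\ge c/\varepsilon$. For small $\varepsilon$ this gives $E(0,t)\le1/4$ and $\xi\ge\theta/2$. Integrating (9) yields

$$
z^2\ge\sigma_a^4+c\theta^2(\lambda T-1)_+\ge c(1+\lambda\theta^2T). \tag{18}
$$

### D.3 The gain changes slowly

Regard $u$ as a function of $S$ and $\xi$. For $0\le\xi\le C\theta$,

$$
|\partial_\xi u|\le C\theta,\qquad |\partial_Su|\le C\theta^2/z^2 .
$$

By (9), we also have $\dot z\le C\lambda\Gamma\theta^2/z$ and $|\dot v|\le C\sigma_w^2\lambda\Gamma e^{-2\lambda T}$. Since $S=v+z$, inequality (18) gives

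$$
|\dot v|+\frac{\theta^2}{z^2}|\dot S|
\le C\Gamma\Big(\sigma_w^2\lambda e^{-2\lambda T}+\frac{\lambda\theta^4}{z^3}\Big)
\le C(\sigma_w^2+\theta^2)\frac{\Gamma}{1+T}.
$$

To compare $\eta=v+u(S,\xi)$ at times $t'\le t$, first change $\xi$ with $S$ fixed. Then follow $v$ and $S$ in time with $\xi$ fixed. This gives

$$
|\eta(t)-\eta(t')|\le C\theta|\xi(t)-\xi(t')|+C(\sigma_w^2+\theta^2)\int_{t'}^t\frac{\Gamma}{1+T}.
$$

Substitute $\xi=(\theta-r)H$, multiply by $\varepsilon\lambda_k$, and sum over $k$. Since $H$ is a Lipschitz function of $Q$,

$$
|H(t)-H(t')|\le C\varepsilon\Big[|H(t)-H(t')|+R(t)+R(t')+\int_{t'}^t\frac{\Gamma}{1+T}\Big].
$$

For small $\varepsilon$, the first term on the right can be absorbed.

Put $h=t-t'$. If $h\le t/2$, then $\ell$ and $I$ vary by bounded factors on $[t',t]$, and we apply (17). If $h>t/2$, we use $|H-1|\le C\varepsilon$. In both cases,

$$
|H(t)-H(t-h)|\le M(h):=C\varepsilon A\Big[\ell(t)\Big(1+\frac{\min(h,t)}{I(t)}\Big)+\mathbf 1_{h>t/2}\Big]. \tag{19}
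$$

The function $M$ is nondecreasing on $[0,\infty)$.

### D.4 Closing the estimate

The positive measure $\partial_{t'}E(t',t)\,dt'$ on $[0,t]$ assigns mass at most $e^{-c\lambda h}$ to the set $\{t-t'\ge h\}$. Since $M$ is nondecreasing, the first integral in (14) has absolute value at most

$$
\int_0^\infty M(h)\,c\lambda e^{-c\lambda h}\,dh .
$$

Summing (14) over the modes and using (13), we obtain

$$
\hat R(t)\le C\int_0^\infty\frac{M(h)\,dh}{(1+h)^{p+1}}+C\int_0^t\frac{\Gamma(t-h)\,dh}{(1+h)^{p+1}} .
$$

We have

$$
\int_0^\infty\frac{\min(h,t)\,dh}{(1+h)^{p+1}}\le\frac{I(t)}p,\qquad
\int_{t/2}^\infty\frac{dh}{(1+h)^{p+1}}\le C\ell(t).
$$

Use (19) in the first integral. In the second, use (17) and split the range at $h=t/2$. The result is

$$
\hat R\le C\varepsilon A\ell .
$$

By (15), $A\le C+C\varepsilon A$. Thus $A\le C$ for small $\varepsilon$, independently of $t_*$. Using (15) again, and decreasing $\varepsilon$ if necessary,

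$$
P\ge(2c_0-C\varepsilon)\ell\ge\tfrac32c_0\ell\qquad\text{on }[1,t_*].
$$

This strictly improves (16). By continuity and the absence of blow-up, (16) holds for every $t_*$. Lemma 6 follows. ∎

## E Comparison with the linear theory and ordering of the eigenvalues

We return to the original units.

**Proof of Theorem 2.** Lemma 6 gives global existence and $\Gamma\ge0$. Fix $k$ and $t$, and suppose that $\delta=\lambda_0+\lambda_kT(t)$ is small. On $[0,t]$, Lemma 5 and (9) give

$$
K=1+O(\delta),\quad \Gamma=O(\delta),\quad z=\sigma_a^2[1+O(\delta)],\quad v=\sigma_w^2[1+O(\delta)].
$$

In the time variable $\tau=\lambda_kt$, the ratio $\psi=\xi/\theta$ therefore satisfies

$$
\frac{d\psi}{d\tau}=F(\psi)+O(\delta),\qquad F(\psi)=(1-\psi)\sqrt{S_0^2+4\theta^2\psi^2}.
$$

The linear solution $\psi_0$ satisfies the same equation without the error term, and $1-e^{-S_0\tau}\le\psi_0\le1$.

Uniformly for $\theta\le\theta_0$, the function $F$ is Lipschitz on bounded sets, and $F'\le-S_0/2$ on a fixed neighborhood of $1$. Use Gronwall's inequality until $\psi_0$ is well inside that neighborhood, and use contraction afterwards. This gives

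$$
|\psi-\psi_0|\le C\delta\min(1,\tau)\le C\delta\psi_0 .
$$

The derivatives of $\log u$ with respect to $\log\xi$ and $\log S$ are bounded. Hence $\eta=v+u$ has relative error $O(\delta)$, which is (4).

If $\beta>1$, then $p>1$ and $\ell$ is integrable. Lemma 6 gives $T\le C\int_0^\infty\lambda_0\ell(\lambda_0t)\,dt\le C$. Thus $\lambda_kT\le C\lambda_0$ for every $k$ and $t$, and (4) applies everywhere. ∎

**Completion of the proof of Theorem 3.** Lemma 6 and Appendix C give (5), (6) and $K\to1$. By (11), $r_k/\theta_k=e^{-S_0\lambda_kt}+o(1)$ uniformly in $k$. Therefore

$$
\sum_k\lambda_k\big|r_k^2-\theta_k^2e^{-2S_0\lambda_kt}\big|
\le o(1)\sum_k\lambda_k\theta_k\big(|r_k|+\theta_ke^{-S_0\lambda_kt}\big)=o(t^{-p}),
$$

by Lemma 6 and (13). Since $\sum_k\nu_ke^{-2S_0\lambda_kt}\asymp t^{-p}$, this proves (7). ∎

**Proof of Corollary 4.** Sorting preserves a uniform factor $1+o(1)$, so it suffices to sort the right side of (5). Its learned part,

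$$
\hat\rho_k=\frac{\nu_k(1-e^{-S_0\lambda_kt})^2}{\sqrt{\sigma_a^4+4\nu_kT}},
$$

decreases in $k$. Its inherited part lies between $0$ and $\sigma_w^2\lambda_ke^{-2\lambda_kT}\le\sigma_w^2/T$. Hence, uniformly in $j$,

$$
(1-o(1))\,\hat\rho_j\le\rho_{(j)}\le(1+o(1))\big(\hat\rho_j+\sigma_w^2/T\big). \tag{20}
$$

For $j\ll k_{\mathrm{root}}$, both $\nu_jT$ and $\lambda_jt$ diverge. Thus $\hat\rho_j\sim\sqrt{\nu_j/(4T)}\gg1/T$, which proves (8).

If $\sigma_w=0$, then (20) gives $\rho_{(j)}\sim\hat\rho_j$ at every rank. The first two rows of the table follow.

Now let $\sigma_w>0$. For $j\gg k_{\mathrm{root}}$, inequality (20) gives $\rho_{(j)}\le C/T$. There are at least $ck_{\mathrm{erase}}$ modes with $1/2\le\lambda_kT\le1$, and by (5) each has $\rho_k\ge c/T$. This proves the third row.

Finally, let $j\gg k_{\mathrm{erase}}$, and choose $j_0$ with $k_{\mathrm{erase}}\ll j_0\ll j$. By (5), $\rho_k\sim\sigma_w^2\lambda_k$ uniformly for $k>j_0$. The first $j_0$ modes shift ranks by at most $j_0=o(j)$, which proves the last row. ∎
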